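# Limits of Index Scheduling for AoI at Query in Multiuser Wireless Uplink Networks: A Worst-Case Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much information freshness is lost by index scheduling in a pull-based uplink with $M$ channels, heterogeneous success probabilities, binary Markovian queries, and ages capped at $D$. Liu and Chen showed that minimizing the age of information at query (QAoI) in this network is Whittle indexable, and found the Whittle index policy to be near-optimal in simulations. For $D$ at least a constant multiple of $M^{3/2}$, we construct a network with two node types on which this policy exceeds the optimal QAoI by a factor $\Omega((D/M^{3/2})^{1/3})$. Redesigning the index cannot restore a constant ratio: in the same range, every policy that ranks nodes by their own parameters and states, with ties broken in a fixed order, loses a factor $\Omega((D/M^{3/2})^{1/5})$ on some network. We then prove that on every network the sum QAoI of the Whittle index policy is $O(D^{1/3}(J^*+MD))$, where $J^*$ is the optimum. Hence, for fixed $M$, its worst-case ratio to $J^*+MD$ is $\Theta(D^{1/3})$.

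## I. Introduction

The age of information (AoI) measures how old the data held by a monitor is [2]. When data is read only on request, its age matters only at the request times. This leads to the age of information at query (QAoI) [3], which has been optimized for a single source [3], [4] and for heterogeneous sources under sampling constraints [5].

For multiuser uplinks, Liu and Chen [1] modeled the queries of each monitor by a two-state Markov chain and applied Whittle's relaxation [6]. They established indexability, computed the indices efficiently, and observed performance close to the relaxed lower bound. They did not prove a bound on the distance from the optimum.

Existing theory does not supply such a bound. The asymptotic results of [7], [8] fix the node model, let the numbers of nodes and channels grow proportionally, and assume a global attractor. The results of [9], [10] concern AoI without queries. On the negative side, Whittle's policy can be arbitrarily poor for non-preemptive machine repair [11] and for specially designed bandits [12]. Those examples use dynamics that the QAoI model does not allow, since a node here has only three parameters and its queries cannot be controlled.

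We give a worst-case analysis in the model of [1]. Let $D$ be the age cap, $M$ the number of channels, and $J^*$ the optimal sum QAoI. The contributions are as follows.

- For $D$ at least a constant multiple of $M^{3/2}$, we construct a network of $O(M^{3/2}D)$ nodes on which the Whittle index policy costs $\Omega((D/M^{3/2})^{1/3})$ times $J^*$. The comparison is with a feasible schedule, so the loss is not caused by a loose relaxation.
- In the same range, every index policy with fixed-order tie-breaking has worst-case ratio $\Omega((D/M^{3/2})^{1/5})$. The index may depend on the numbers of nodes and channels, but not on the parameters of other nodes.
- On every network, the Whittle index policy costs $O(D^{1/3}(J^*+MD))$. The additive term is the cost of $M$ monitors that are always queried and never updated. With this term included and $M$ fixed, the bound is tight up to a constant factor.

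To our knowledge, these are the first nontrivial worst-case bounds for index policies in this model.

The lower bounds borrow their intuition from queues with abandonment. There, the $c\mu/\theta$ rule is asymptotically optimal in overload [14] and arises from Whittle's approach [15], whereas the $c\mu$ rule is preferable when few jobs are present [16]. A burst of queries at an outdated monitor resembles a job that abandons when the burst ends. We quantify this conflict for QAoI, where the age that accumulates again inside a burst limits its size and determines the exponents. Two instances with opposite preferences were used in [13] to rule out exactly optimal index policies for deadline scheduling. The coupling in our Lemma 2 is related to that of [17].

***Notations:*** $x^{(+)}=\max\{x,0\}$, and $X\lesssim Y$ means $X\le cY$ for an absolute constant $c$. For a process $X(t)$, $\langle X\rangle$ is the limit of $\frac1T\sum_{t\le T}\mathbb E X(t)$. For each policy, these limits are taken along one sequence of horizons that attains the $\limsup$ in (2) and makes all averages used below converge.

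## II. System Model and Problem Formulation

### A. Network Model

A base station serves $N$ nodes over $M<N$ channels. Let $a_i(t)\in\{0,1\}$ indicate that node $i$ is scheduled in slot $t$, with $\sum_i a_i(t)\le M$. A scheduled node delivers a fresh update with probability $p_i\in(0,1]$, independently of everything else. Its age $d_i(t)\in\{1,\dots,D\}$ equals $1$ in the slot after a delivery. Otherwise it moves from $d$ to $\bar d=\min\{d+1,D\}$. The cap $D\ge2$ is called $D_m$ in [1].

The query indicators $q_i(t)\in\{0,1\}$ are independent stationary Markov chains. They move from $0$ to $1$ with probability $\lambda_i\in(0,1)$ and from $1$ to $0$ with probability $\gamma_i\in(0,1)$. Omitting $i$, put $\nu=\lambda/(\lambda+\gamma)$ and $\rho=1-\lambda-\gamma$. Then

$$P_k(q)\triangleq\Pr[q(t+k)=1\mid q(t)=q]=\nu+(q-\nu)\rho^k. \tag{1}$$

A *burst* is a maximal run of slots with $q=1$. A node is *bursty* if $\lambda\le\gamma\le1/2$, and it is *stale* when its state $(d,q)$ is $(D,1)$.

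### B. Information Freshness Metric and Problem Formulation

The base station knows the parameters and observes all ages and query states. The sum QAoI of a causal policy $\pi$ is

$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{i=1}^N\mathbb E[d_i(t)q_i(t)], \tag{2}$$

which is $N$ times the metric of [1]. Let $J^*$ be its minimum. Let $J_R\le J^*$ be its infimum when the channel constraint is imposed only on the long-run expected average.

***Definition 1:*** Given $(N,M,D)$, an *index policy* is specified by a real function $I(p,\lambda,\gamma,d,q)$. It schedules the $M$ nodes with the largest values of $I$ and breaks ties by a fixed order of the node labels.

## III. MDP Relaxation and Estimates of the Whittle Index

Consider one node that pays $dq+Ca$ per slot, where $C\ge0$. Let $g(C)$ be its optimal average cost and $h_C$ its relative value function, obtained as the vanishing-discount limit. With $q'$ denoting the next query state, define the value of a delivery by

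$$u_C(d,q)=\mathbb E[h_C(\bar d,q')-h_C(1,q')\mid q].$$

We use the following results of Liu and Chen.

***Proposition 1 ([1, Proposition 1 and Section IV]):*** Bellman's equation holds in the form

$$g(C)+h_C(d,q)=dq+\mathbb E[h_C(1,q')\mid q]+\min\{u_C(d,q),\;C+(1-p)u_C(d,q)\}. \tag{3}$$

The node has a Whittle index $W(d,q)\ge0$, nondecreasing in $d$. It satisfies $pu_C(d,q)\ge C$ for $C<W(d,q)$ and $pu_C(d,q)\le C$ for $C>W(d,q)$.

The Whittle index policy schedules the $M$ nodes of largest index. We write $J_W$ for its cost. Our results on $J_W$ allow any tie-breaking rule.

To handle negatively correlated queries, define the *charge* $\chi(d,q)$ as $dq$ if $\rho\ge0$ and as $P_1(q)\bar d$ if $\rho<0$. The latter bounds the expected cost of the next slot, so $\langle dq\rangle\le\langle\chi\rangle$ in both cases.

***Lemma 1:***

a) Every node satisfies $W(d,1)\le pd^2+d$.

b) A bursty node satisfies

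$$W(d,0)\le\frac{2\lambda d^2}{p},\qquad W(D,1)\le pD\Big(\nu D+\frac1\gamma\Big),\qquad W(d,1)\ge\frac{pd}{24}\min\Big\{d,\frac1\gamma\Big\}\quad(d\ge2).$$

c) For every node, policy, and $w\ge0$, we have $\langle\chi\,\mathbf 1\{W\le w\}\rangle\le2g(w)$.

*Proof:* See Appendix A. ∎

The next lemma limits how often any policy can serve a node in states of high index.

***Lemma 2:*** For every node, policy, and $w\ge D$,

$$w\langle a\,\mathbf 1\{W>w\}\rangle\le\min\{g(w),\;2g(w)-2g(w/2)\},\qquad g(w)\le\min\{\nu D,\;2\sqrt{\nu w/p}\}.$$

*Proof:* See Appendix B. ∎

## IV. Lower Bounds for Index Policies

### A. Construction of the Networks

Choose real numbers $R$ and $L$ with

$$R\ge4\sqrt M,\qquad L\ge50,\qquad R^3L^2\le D. \tag{4}$$

Let $m=M/2-\sqrt M/4$, so that $M/4\le m<M/2$. Let $n=\lceil KM^{3/2}D\rceil$, where $K\ge200$ is an absolute constant fixed in Appendix C. We use two node types.

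| Type | $p$ | $\lambda$ | $\gamma$ |
|---|---|---|---|
| A | $1/R$ | $m/(Rn)$ | $1/(LR^2)$ |
| B | $1$ | $m/n$ | $1/R$ |

Both types are bursty and have $\nu\le1/(K\sqrt M)$. Delivering one update per burst to $n$ nodes of either type occupies about $m$ channels. Network $\mathcal N_1$ has $n$ nodes of each type. Network $\mathcal N_2$ has $n$ nodes of type A and $40n$ nodes of type B.

A policy *prefers A* if it schedules a stale B node only when all stale A nodes are scheduled. Preferring B is defined symmetrically.

In $\mathcal N_1$ there is enough capacity for both types. Preferring A is then costly, because the long retransmission sequences of type A delay B nodes that need only one slot.

***Proposition 2:*** In $\mathcal N_1$, we have $MD/5\le J^*\le9MD$, while every policy that prefers A has $J\gtrsim R\sqrt M\,D$. The last bound remains valid if arbitrary further nodes are added.

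*Proof:* See Appendix C. ∎

In $\mathcal N_2$ some bursts must go unserved. Preferring B is now costly, because it sacrifices the long bursts of type A.

***Proposition 3:*** In $\mathcal N_2$, we have $J^*+MD\le22MRD$, while every policy that prefers B has $J\ge LMRD/8$.

*Proof:* See Appendix D. ∎

### B. The Resulting Bounds

***Theorem 1:*** If $D\ge50^5M^{3/2}$, there is a network with two node types and $O(M^{3/2}D)$ nodes on which

$$J_W\gtrsim(D/M^{3/2})^{1/3}\,(J^*+MD).$$

*Proof:* Take $L=50$ and $R=(D/2500)^{1/3}$, which satisfy (4). Since $\nu_B\le mR/n\le R/D$, Lemma 1b gives

$$W_B(D,1)\le2RD<LRD/24\le W_A(D,1).$$

The Whittle index policy therefore prefers A. By Proposition 2, $J_W/(J^*+MD)\gtrsim R/\sqrt M$ in $\mathcal N_1$. ∎

***Remark 1:*** In this network, never scheduling any node costs at most $26MRD$. For fixed $M$, the Whittle index policy thus improves on silence by only a constant factor. For $M=1$, its ratio to the optimum is $\Omega(N^{1/3})$.

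***Theorem 2:*** If $D\ge50^5M^{3/2}$, there is $N=O(M^{3/2}D)$ with the following property. For every index policy $\pi$ in the sense of Definition 1, some network with $N$ nodes satisfies

$$J(\pi)\gtrsim(D/M^{3/2})^{1/5}\,(J^*+MD).$$

*Proof:* Take $L=(D/M^{3/2})^{1/5}$, $R=L\sqrt M$, and $N=41n$. Then (4) holds.

If a stale B node has a strictly larger index than a stale A node, the policy prefers B. Proposition 3 then gives a ratio of at least $L/176$ in $\mathcal N_2$.

Otherwise, add to $\mathcal N_1$ another $39n$ nodes whose values of $\nu$ sum to at most $1$. This keeps $J^*\le10MD$. Label the nodes so that type A wins ties. The policy then prefers A, and Proposition 2 gives a ratio $\gtrsim R/\sqrt M=L$. ∎

***Remark 2:*** The constants are not optimized, and these are statements about scaling. They are consistent with the simulations in [1], and they do not concern the limit in which $D$ is fixed and $M$ grows.

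## V. An Upper Bound for the Whittle Index Policy

We now show that the exponent in Theorem 1 cannot be increased.

***Theorem 3:*** Every network satisfies $J_W\lesssim D^{1/3}(J_R+MD)$.

*Proof:* See Appendix G, which uses Lemma 3 and Proposition 4 below. ∎

Together with Theorem 1 and Proposition 2, this gives the following.

***Corollary 1:*** Fix $M$ and let $D\to\infty$. The supremum of $J_W/(J^*+MD)$ over all networks is $\Theta(D^{1/3})$. So is the supremum of $J_W/J^*$ over networks with $J^*\ge MD/5$.

### A. Weights From the Relaxed Problem

Fix a policy that is feasible for the relaxed problem. Let $J_i$ and $A_i$ be the average cost and scheduling rate of node $i$ under it. In this section and Appendices E–G, put

$$R=D^{1/3},\qquad w_0=2D+\frac1M\sum_iJ_i,\qquad e_i=J_i+w_0A_i.$$

Then $\sum_ie_i\le2Mw_0$, and it suffices to prove $J_W\lesssim RMw_0$. Define the *levels* $\mathcal W=\{w_0,2w_0,4w_0,\dots,\bar w\}$, where $R^2w_0\le\bar w<2R^2w_0$.

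Let $\mathcal Q$ be the set of bursty nodes with $p_i\ge1/R$ and $p_iA_i\ge\lambda_i/2$. Set $\theta_i=\min\{1,p_iA_i/\lambda_i\}$ for $i\in\mathcal Q$, and $\theta_i=0$ otherwise. These weights make the load of new bursts feasible:

$$\sum_i\theta_i\lambda_i/p_i\le\sum_iA_i\le M. \tag{5}$$

The part of each node that the weights omit is inexpensive.

***Lemma 3:*** Every node satisfies

$$\nu_i\min\{D,\sqrt{w_0/p_i}\}\le2e_i, \tag{6}$$

$$(1-\theta_i)\,g_i(\bar w)\le12Re_i. \tag{7}$$

*Proof:* See Appendix E. ∎

### B. The Backlog at Each Index Level

Now run the Whittle index policy. In a given slot, let $\mathcal U$ be the scheduled set and $W_i$ the current index of node $i$. For $w\in\mathcal W$, define

$$\mathcal S_w=\{i\in\mathcal Q:q_i=1,\ W_i>w\},\qquad\mathcal B_w=\mathcal S_w\setminus\mathcal U,\qquad\ell_w=\sum_{i\in\mathcal U:\,W_i>w}(1-\theta_iq_i).$$

Thus $\mathcal B_w$ is the backlog above level $w$, and $\ell_w$ is the capacity spent above that level that the weights do not count. Let $\mathcal C_w$ be the set of queried nodes of $\mathcal Q$ that are about to age across the level, meaning $W_i(d_i,1)\le w<W_i(\bar d_i,1)$.

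Inequality (5) may hold with equality, so spare capacity cannot be relied on to drain the backlog. We instead bound the rate at which a large backlog loses work through the ending of bursts.

***Proposition 4:*** For every $w\in\mathcal W$,

$$\frac14\Big\langle\mathbf 1\{|\mathcal B_w|\ge5RM\}\sum_{i\in\mathcal B_w}\frac{\gamma_i}{p_i}\Big\rangle\le\langle\ell_w\rangle+\Big\langle\sum_{i\in\mathcal S_w\cap\mathcal U}\frac1{p_iR}\Big\rangle+\Big\langle\sum_{i\in\mathcal C_w}\frac1{p_i}\Big\rangle+\frac M{2R}. \tag{8}$$

*Proof:* See Appendix F. ∎

Lemma 1b bounds the age of a queried node in terms of $\gamma_iW_i/p_i$. Multiplying (8) by $w$ and summing over the levels therefore controls the QAoI of the backlog.

## VI. Conclusion

We analyzed the worst case of index scheduling for QAoI with binary Markovian queries. For a fixed number of channels, the Whittle index policy has worst-case ratio $\Theta(D^{1/3})$ to $J^*+MD$. Every index policy with fixed-order tie-breaking has ratio $\Omega(D^{1/5})$, so a constant guarantee requires leaving this class. We have not determined the best exponent within the class, the exact dependence on $M$, or whether the term $MD$ can be removed from the comparison with $J^*$. Our lower bounds use unequal success probabilities and leave the error-free case open.

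## Appendix A: Proof of Lemma 1

Fix $C$ and omit it from the notation. Consider a rule that chooses actions from the observed queries and transmission outcomes. Its discounted cost, as a function of the initial age $d$, is a constant plus a nonnegative combination of the functions $\min\{d+k,D\}$. Minimizing over rules and passing to the limit shows that $h(\cdot,q)$ is nondecreasing and concave.

Let $f_q(d)$ be the minimum in (3). The definitions of $u(d,q)$ and $f_q(d)$ make sense for all integers $d\ge0$. Both functions are nondecreasing, concave, and zero at $d=0$. Any such function $f$ satisfies, for $d\ge1$,

$$f(d+1)-f(d)\le f(d)/d\le f(1). \tag{9}$$

Since $u(D,q)=u(D-1,q)$, we may take $1\le d\le D-1$ in part a), the first bound of part b), and part c). Write

$$u_q=u(d,q),\qquad x_q=(pu_q-C)^{(+)}=u_q-f_q(d),$$

$$\delta_q=h(d+1,q)-h(1,q)=dq+f_q(d+1)-f_q(1),\qquad y=\delta_1-\delta_0.$$

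The definition of $u$ gives $u_0=\delta_0+\lambda y$ and $u_1=\delta_1-\gamma y$. By (9), $\delta_q\le dq+u_q-x_q$. Hence

$$u_1-u_0=\rho y,\qquad0\le\gamma y\le d-x_1. \tag{10}$$

*Part a).* Suppose that $pu_1\ge C$. Put

$$\sigma_q=h(\min\{d+2,D\},q)-h(d+1,q),\qquad s_q=u(d+1,q)-u_q=\mathbb E[\sigma_{q'}\mid q].$$

Equation (3) and concavity give $\sigma_0\le s_0$ and $\sigma_1\le1+(1-p)s_1$. The first inequality implies $\sigma_0\le\sigma_1$, and so $s_1\le\sigma_1$. The second then yields $s_1\le1/p$. Since $\delta_1\ge u_1\ge f_1(d)\ge C/p$,

$$\frac C{pd}\le f_1(1)\le d+f_1(d+1)-f_1(d)\le d+\frac1p.$$

Thus every $C<W(d,1)$ is at most $pd^2+d$.

*Part b).* Here $\rho\ge0$. For the first bound, suppose that $pu_0\ge C$. By (9),

$$\delta_0\le C+(1-p)(1+1/d)u_0-f_0(d)/d=f_0(d)-C/d,$$

so $\lambda y\ge C/d$. Also $x_1\ge p\rho y$, so (10) gives $(\gamma+p\rho)y\le d$. Since $\gamma+p\rho\ge p(1-\lambda)\ge p/2$, we obtain $C\le2\lambda d^2/p$.

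For the second bound, let a node of age $D$ copy the actions of a node of age $1$ with the same queries and channel outcomes. Their ages differ by at most $D$ and agree after $D-1$ slots. Therefore $u(D,1)\le D\sum_{k=1}^DP_k(1)\le D(\nu D+1/\gamma)$ for every $C$.

For the third bound, let $2\le d\le D$, $C>W(d,1)$, and $b=\lceil d/2\rceil$. Idling is optimal at every $(k,1)$ with $k\le d$. The nonnegative differences $\Delta_k=h(\min\{b+k,D\},1)-h(k,1)$ thus satisfy $\Delta_k\ge b+(1-\gamma)\Delta_{k+1}$ for $1\le k\le d-b$. Consequently,

$$C\ge pu(b,1)\ge p(1-\gamma)\Delta_1\ge pb\sum_{k=1}^{\lfloor d/2\rfloor}(1-\gamma)^k\ge\frac{pd}{8}\min\Big\{\frac d3,\frac1\gamma\Big\}.$$

*Part c).* Average (3) at age $d+1$ over the stationary law of $q$. Since $\delta_q$ and $u_q$ have the same stationary mean,

$$g(C)=\nu(d+1)+\mathbb E[f_q(d+1)-u_q]\ge\nu(d+1)-\nu x_1-(1-\nu)x_0. \tag{11}$$

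Suppose that $W(d,q)\le w<C$, so that $x_q=0$. There are three cases with nonzero charge.

- If $\rho\ge0$ and $q=1$, then $x_0=0$ by (10). Hence $d+1\le g(C)/\nu$. Queried slots have frequency $\nu$, so their average charge is at most $g(C)$.
- If $\rho<0$ and $q=0$, then $x_1=0$ by (10). Since $\lambda\le2\nu$, we get $\chi=\lambda(d+1)\le2g(C)$.
- If $\rho<0$ and $q=1$, then $x_0\le|\rho|y\le|\rho|d/\gamma$. Using $(1-\nu)/\gamma=\nu/\lambda$ in (11) gives $g(C)\ge\nu(d+1)(1-\gamma)/\lambda\ge\chi/2$.

The function $g$ is $1$-Lipschitz, so letting $C\downarrow w$ completes the proof.

## Appendix B: Proof of Lemma 2

Let $\sigma$ be the single-node policy that schedules exactly when $pu_w(d,q)\ge w$. It is optimal at price $w$, has a threshold in $d$ for each $q$, and schedules whenever $W>w$. Run $\sigma$ and the given policy from the same state, with the same queries and the same channel outcome in each slot.

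Let $\tau_1<\tau_2<\cdots$ be the slots in which the given policy delivers from a state with $W>w$. We claim that the $k$th delivery of $\sigma$ occurs by slot $\tau_k$. Assume this for $k-1$, and suppose that the $k$th delivery has not occurred before $\tau_k$. Then the age under $\sigma$ in slot $\tau_k$ is at least the age under the given policy. So $\sigma$ schedules in that slot, and it succeeds.

Expected deliveries equal $p$ times expected attempts. Hence $\langle a\mathbf 1\{W>w\}\rangle\le A^\sigma$, the scheduling rate of $\sigma$. With $J^\sigma$ its average QAoI, the first claim follows from $g(w)=J^\sigma+wA^\sigma$ and $g(w/2)\le J^\sigma+wA^\sigma/2$.

Never scheduling gives $g(w)\le\nu D$. Let $x=\sqrt{\nu/(pw)}$. If $x\le1$, scheduling independently with probability $x$ costs at most $\nu/(px)+wx=2\sqrt{\nu w/p}$. If $x>1$, then $\sqrt{\nu w/p}>w\ge D\ge g(w)$.

## Appendix C: Proof of Proposition 2

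*1) A feasible policy.* Call a queried node *pending* if it has had no delivery during its current burst. Let $\mathcal G$ be a set of nodes with $1/p_i\le b$ and $\sum_{i\in\mathcal G}\lambda_i/p_i\le M-s$, where $s>0$. Let $V$ be the sum of $1/p_i$ over its pending nodes. If these have priority over all other nodes, then

$$\langle V\rangle\le Mb+\frac{M^2+2Mb}{2s}. \tag{12}$$

To see this, write $V(t+1)\le V(t)+\xi$, where $\xi$ is the weight of new bursts minus the weight of deliveries by pending nodes. Given the history and actions, $\xi$ has mean in $[-M,M]$ and variance at most $2Mb$. Its mean is at most $-s$ when $V>Mb$. For $x=(V-Mb)^{(+)}$, the conditional drift of $x^2$ is therefore at most $-2sx+M^2+2Mb$. Averaging proves (12).

In $\mathcal N_1$, schedule pending B nodes first and pending A nodes next. Apply (12) to type B with $(b,s)=(1,M/2)$. The mean number of pending B nodes is at most $4M$. Apply it to all nodes with $(b,s)=(R,\sqrt M/2)$. The mean number of pending A nodes is at most

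$$\langle V\rangle/R\le M+M^{3/2}/R+2\sqrt M\le4M.$$

A queried node that is not pending has age at most the elapsed length of its burst. Its mean cost in such slots is at most $\nu/\gamma\le\lambda/\gamma^2$. By (4),

$$J^*\le8MD+mL^2R^3+mR^2\le9MD.$$

*2) Most bursts start stale.* Call a burst *exceptional* if the age in its first slot is below $D$. After slot $D$, at most $MD$ nodes have age below $D$, under any policy. Query transitions are independent of transmission outcomes. Thus, for either type and given the past,

$$\mathbb E[\text{number of exceptional bursts starting in the next slot}]\le\lambda MD. \tag{13}$$

In particular, $J^*\ge D\lambda_B(n(1-\nu_B)-MD)\ge0.9mD\ge MD/5$.

*3) A policy-independent count of A nodes.* For each burst of an A node, draw a hidden geometric variable $G$ of mean $R$. Use it as the number of attempts needed for the first delivery in that burst. This preserves the law of the system. Call the node *held* during the first $G$ slots of the burst, or throughout the burst if it is shorter. A held node is stale unless its burst is exceptional.

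The statuses "unqueried," "held," and "queried but not held" form independent Markov chains that do not depend on the policy. A held node remains held with probability $\zeta=(1-p_A)(1-\gamma_A)$. The stationary probability of being held is $\eta=(1-\nu_A)\lambda_A/(1-\zeta)$. Since $p_A\le1-\zeta\le p_A+\gamma_A$, the mean $\mu=n\eta$ satisfies

$$M/5\le m-\sqrt M/200\le\mu\le m.$$

Define

$$2c_0=\inf_{x\ge1/5}\Pr[\mathrm{Poisson}(x)\ge x+70\sqrt x],\qquad K=100/c_0.$$

The probability is bounded away from zero on bounded ranges of $x$, and also for large $x$ by the central limit theorem. So $c_0>0$.

Let $H(t)$ be the number of held nodes. For a large slot $t_0$, let $\mathcal E$ be the event that $H(t_0)\ge m+30\sqrt M$ and at most $n/\sqrt M$ nodes of type A are queried at $t_0$. Le Cam's inequality [18] bounds the total variation distance between $\mathrm{Binomial}(n,\eta)$ and $\mathrm{Poisson}(\mu)$ by $n\eta^2\le1/K$. Markov's inequality bounds the failure probability of the second condition by $1/K$. Since $m+30\sqrt M\le\mu+70\sqrt\mu$, we have $\Pr[\mathcal E]\ge c_0$ for all large $t_0$.

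Condition on any statuses at $t_0$ that satisfy $\mathcal E$, and let $0\le j\le R/4$, so that $\zeta^j\ge1/2$. By (1), a node unqueried at $t_0$ is unqueried at each later time with probability at least $1-\nu_A$. Summing over the starting slot of a burst, it is held at $t_0+j$ with probability at least $\eta(1-\zeta^j)$. Hence $H(t_0+j)$ is a sum of independent indicators with mean at least

$$\zeta^j(m+30\sqrt M)+(1-\zeta^j)(m-\sqrt M)\ge k+10\sqrt M,$$

where $k=m+3\sqrt M/4\le M$. Using $x^{(+)}\le\sqrt Me^{x/\sqrt M}$ and $1-e^{-1/\sqrt M}\ge1/(1+\sqrt M)$, we obtain

$$\mathbb E\big[(k-H(t_0+j))^{(+)}\mid\mathcal E\big]\le\sqrt M\exp\Big(\frac k{\sqrt M}-\frac{k+10\sqrt M}{1+\sqrt M}\Big)\le\sqrt Me^{-4}\le\frac{\sqrt M}{50}. \tag{14}$$

*4) Stale B nodes accumulate.* Let $Z$ count stale B nodes, $O$ count queried B nodes, and $H'$ count held nodes in exceptional bursts. A policy that prefers A schedules at most $M-k+(k-H)^{(+)}+H'$ stale B nodes. Note that $m-(M-k)=\sqrt M/4$. By (13), conditionally on the history and the hidden variables,

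$$\mathbb E[Z(t+1)]\ge\Big(1-\frac1R\Big)Z(t)+\frac{\sqrt M}4-(k-H(t))^{(+)}-\varepsilon(t),$$

where $\varepsilon=H'+\lambda_B(O+MD)$.

Whether a burst is exceptional is independent of its variable $G$. So (13) gives $\mathbb EH'(t)\le R\lambda_AMD+o(1)$ as $t\to\infty$. For large $t$,

$$\mathbb E\varepsilon(t)\le2mMD/n+m\nu_B+o(1)\le2\sqrt M/K.$$

Multiply the recursion by $\mathbf 1_{\mathcal E}$, take expectations, and use (14). For $t_0\le t\le t_0+R/4$,

$$\mathbb E[Z(t+1)\mathbf 1_{\mathcal E}]\ge(1-1/R)\,\mathbb E[Z(t)\mathbf 1_{\mathcal E}]+c_0\sqrt M/5.$$

Iterating $\lfloor R/4\rfloor\ge R/8$ times gives $\mathbb EZ(t_0+\lfloor R/4\rfloor)\ge c_0R\sqrt M/60$. This holds for all large $t_0$, and each stale node costs $D$. The lower bound in steps 2–4 is unaffected by additional nodes.

## Appendix D: Proof of Proposition 3

Schedule only pending A nodes. By (12) with $(b,s)=(R,M/2)$, their mean number is at most $4M$. As in Appendix C, the other A nodes cost at most $MD/2$. The B nodes cost at most $40n\nu_BD\le20MRD$. Since $R\ge4$, we get $J^*+MD\le22MRD$.

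Now let the policy prefer B. The number of B bursts starting in a slot is binomial with mean $40m(1-\nu_B)\ge9M$. By the Chernoff bound, it is below $2M$ with probability at most $e^{-49M/18}<0.07$. By (13) and Markov's inequality, at least $M$ of these bursts are exceptional with probability at most $1/K$. Thus, in each late slot, stale B nodes number at least $M$ with probability at least $0.9$. No stale A node is scheduled in that event.

Let $Y$ count stale A nodes. They enter this state at rate at least $\lambda_A(n(1-\nu_A)-MD)\ge0.9m/R$. They leave through deliveries at rate at most $0.1M/R\le0.4m/R$, and through the ending of bursts at rate at most $\gamma_A\langle Y\rangle$. Flow balance gives $\langle Y\rangle\ge mLR/2\ge MLR/8$, and $J\ge D\langle Y\rangle$.

## Appendix E: Proof of Lemma 3

Averages in this appendix refer to the fixed relaxed policy. Omit $i$, and let $r=pA$ be the delivery rate. Put $T_k=\langle q\mathbf 1\{d>k\}\rangle$, so that $J=\sum_{k=0}^{D-1}T_k$.

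Suppose that $T_k\ge\alpha-\beta rk$ for $0\le k<D$, with $\alpha,\beta>0$. Comparing the sum with an integral gives $J\ge\frac\alpha2\min\{D,\alpha/(\beta r)\}$. Since $e=J+w_0r/p$, the AM–GM inequality yields

$$e\ge\min\Big\{\frac{\alpha D}2,\;\alpha\sqrt{\frac{2w_0}{\beta p}}\Big\}. \tag{15}$$

An age of at most $k<D$ requires a delivery in the preceding $k$ slots. Therefore

$$\langle\mathbf 1\{d\le k\}\rangle\le rk,\qquad T_k\ge\nu-r\sum_{j=1}^k\max_qP_j(q). \tag{16}$$

We may always take $(\alpha,\beta)=(\nu,1)$, which proves (6).

For (7), let $\Gamma=\min\{\nu D,\sqrt{\nu w_0/p}\}$. Lemma 2 gives $g(\bar w)\le3R\Gamma$. The following cases cover all nodes.

- If $\rho<0$ or $\lambda>\gamma$, then $P_j(q)\le2\nu$. Taking $(\alpha,\beta)=(\nu,2\nu)$ gives $e\ge\Gamma/2$.
- If $\rho\ge0$ and $\gamma>1/2$, a query has probability at least $\lambda\ge\nu/2$ given the past and the current age. By (16), we may take $\alpha=\beta=\nu/2$, which gives $e\ge\Gamma/4$.
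- If the node is bursty, (1) gives $\sum_{j\le k}\max_qP_j(q)\le\nu k+\nu/\lambda$. Let $\phi=(1-r/\lambda)^{(+)}$. For $\phi>0$, taking $(\alpha,\beta)=(\nu\phi,\nu)$ gives $e\ge\phi\Gamma/2$, and this is trivial for $\phi=0$. This proves (7) on $\mathcal Q$, where $\phi=1-\theta$. It also covers bursty nodes with $r<\lambda/2$, where $\phi>1/2$.
- If $p<1/R$, then $\min\{D,\sqrt{w_0/p}\}\ge R^2=D/R$. By (6), $g(\bar w)\le\nu D\le2Re$.

## Appendix F: Proof of Proposition 4

Fix $w$ and omit it as a subscript. For $i\in\mathcal Q$, let $z_i=\theta_i/(p_iRM)$, which lies in $[1/(2RM),1]$. For $\mathcal T\subseteq\mathcal Q$, define

$$z(\mathcal T)=\sum_{i\in\mathcal T}z_i,\qquad\Phi(\mathcal T)=1-\prod_{i\in\mathcal T}(1-z_i),\qquad F(\mathcal T)=z(\mathcal T)-\Phi(\mathcal T).$$

Adding $i\notin\mathcal T$ increases $F$ by $z_i\Phi(\mathcal T)$. This increment lies in $[0,z_i]$ and is nondecreasing in $\mathcal T$.

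Condition on the history and the current actions. Let $\mathcal X\subseteq\mathcal S\cap\mathcal U$ be the nodes that deliver, $\mathcal Y\subseteq\mathcal S$ the nodes whose bursts end, and $\mathcal A\subseteq\mathcal Q$ the nodes whose bursts begin in the next slot. Since $W_i(1,1)\le2<w$, the next value of $\mathcal S$ is contained in $(\mathcal S\setminus(\mathcal X\cup\mathcal Y))\cup\mathcal A\cup\mathcal C$. Remove $\mathcal X$, then remove $\mathcal Y$, and then add $\mathcal A$ and $\mathcal C$. Monotonicity of the increments bounds the change of $F(\mathcal S)$ by

$$\Delta F\le[F(\mathcal S\cup\mathcal A)-F(\mathcal S)]-z(\mathcal X)\Phi(\mathcal B)-z(\mathcal Y\cap\mathcal B)\Phi(\mathcal B\setminus\mathcal Y)+z(\mathcal C). \tag{17}$$

*New bursts.* Let $\sigma=\sum\lambda_iz_i$, summed over the unqueried nodes of $\mathcal Q$. By (5), $\sigma\le1/R$. Since $\mathbb E\Phi(\mathcal A)\ge\sigma-\sigma^2/2$, the first term of (17) has mean

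$$\sigma-(1-\Phi(\mathcal S))\,\mathbb E\Phi(\mathcal A)\le\sigma\Phi(\mathcal S)+\frac{\sigma^2}2\le\frac{\Phi(\mathcal B)+z(\mathcal S\cap\mathcal U)}R+\frac1{2R^2}.$$

*Deliveries.* If $\mathcal B\ne\emptyset$, all $M$ scheduled nodes have index above $w$, so $\mathbb Ez(\mathcal X)=(M-\ell)/(RM)$. If $\mathcal B=\emptyset$, then $\Phi(\mathcal B)=0$. In both cases,

$$\Phi(\mathcal B)\big(1/R-\mathbb Ez(\mathcal X)\big)\le\ell/(RM).$$

*Ending bursts.* By independence,

$$\mathbb E[z(\mathcal Y\cap\mathcal B)\Phi(\mathcal B\setminus\mathcal Y)]=\sum_{i\in\mathcal B}\gamma_iz_i\Big[1-\prod_{j\in\mathcal B\setminus\{i\}}\big(1-(1-\gamma_j)z_j\big)\Big].$$

Each $(1-\gamma_j)z_j$ is at least $1/(4RM)$. If $|\mathcal B|\ge5RM$, each bracket is at least $1-e^{-1}>1/2$. The expression is then at least $\frac1{4RM}\sum_{i\in\mathcal B}\gamma_i/p_i$.

Substitute these estimates into (17) and multiply by $RM$. Since $F$ is bounded, $\langle\Delta F\rangle=0$, and (8) follows.

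## Appendix G: Proof of Theorem 3

Let $\Lambda=\sum_i\nu_i$. If $w_0\ge D^2$, then (6) gives $J_W\le D\Lambda\le4Mw_0$. Assume from now on that $w_0<D^2$, so that (6) gives $\Lambda\le4M\sqrt{w_0}$. We split the total charge into three parts, treated in steps 1–3, and show that each is $\lesssim RMw_0$.

*1) Nodes with $W_i>\bar w$.* Let $\mathcal F$ be the event that there are at least $M$ such nodes. On $\mathcal F$ they occupy all channels, so Lemma 2 gives $\langle\mathbf 1_{\mathcal F}\rangle\le D\Lambda/(M\bar w)$. Outside $\mathcal F$, their charge is at most $MD$. We always have $\chi_i\le D(q_i+2\nu_i)$ and

$$\sum_iq_i\le2\Lambda+\frac{(\sum_iq_i-\Lambda)^2}{4\Lambda}.$$

The last term has mean at most $1/4$ by independence. This part is therefore at most

$$MD+\frac D4+\frac{4D^2\Lambda^2}{M\bar w}\lesssim MD+\frac{MD^2}{R^2}\lesssim RMD.$$

*2) Nodes outside $\mathcal Q$ with $W_i\le\bar w$.* By Lemma 1c and (7), their charge is at most $24R\sum_ie_i\lesssim RMw_0$.

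*3) Nodes in $\mathcal Q$ with $W_i\le\bar w$.* Only queried nodes are charged. Among the queried nodes of $\mathcal Q$, set aside the scheduled ones and the $\lfloor5RM\rfloor$ unscheduled ones of largest index. Together they cost at most $6RMD$.

If a remaining node has $W_i>w$, then $i\in\mathcal B_w$ and $|\mathcal B_w|\ge5RM$. If also $W_i\le\bar w$, then $W_i\le w_0+\sum_{w\in\mathcal W}w\mathbf 1\{W_i>w\}$. So Lemma 1b gives, for every remaining node with $W_i\le\bar w$,

$$d_i\le\min\{D,5\sqrt{\bar w/p_i}\}+\frac{24\gamma_iw_0}{p_i}+\frac{24\gamma_i}{p_i}\sum_{w\in\mathcal W}w\,\mathbf 1\{i\in\mathcal B_w,\ |\mathcal B_w|\ge5RM\}.$$

Multiply by $q_i$ and average. The first term contributes $\lesssim Re_i$ by (6). The second contributes $\lesssim e_i$, because $\nu_i\gamma_i\le\lambda_i\le2p_iA_i$. The third is controlled by Proposition 4. It remains to multiply each of the four terms on the right of (8) by $w$ and sum over $\mathcal W$.

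*4) The first term of (8).* Telescoping in Lemma 2 gives

$$\sum_{w\in\mathcal W}w\langle a_i\mathbf 1\{W_i>w\}\rangle\le2g_i(\bar w). \tag{18}$$

We use $1-\theta_iq_i\le(1-\theta_i)+\mathbf 1\{i\in\mathcal Q,\,q_i=0\}$. By (7) and (18), the first summand contributes at most $24Re_i$.

For the second summand, the ages at the deliveries of a node up to slot $T$ sum to at most $T+D$. Hence $p_i\langle a_id_i\rangle\le1$. Since $\sum_{w\in\mathcal W}w\mathbf 1\{W_i>w\}\le2W_i$, Lemma 1b bounds the contribution by

$$2\langle a_i(1-q_i)W_i\rangle\le\frac{4\lambda_iD}{p_i}\langle a_id_i\rangle\le\frac{4\lambda_iD}{p_i^2}\le8RA_iD\le8Re_i.$$

*5) The second term of (8).* On $\mathcal Q$ we have $p_iR\ge1$ and $\sqrt{D/p_i}\le\min\{D,\sqrt{w_0/p_i}\}$. By (18), Lemma 2, and (6), node $i$ contributes at most

$$\frac{2\nu_iD}{p_iR}\le\frac{2\nu_iD}{\sqrt{p_iR}}=2R\nu_i\sqrt{D/p_i}\le4Re_i.$$

*6) The third term of (8).* We first show that a bursty node satisfies

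$$\langle q\,\mathbf 1\{d=k\}\rangle\le6\nu/k\qquad(1\le k<D). \tag{19}$$

Let $j=\lceil k/2\rceil$ and $s=k-j$. Slots with age $j$ are at least $j$ apart, and bursts start at rate $\nu\gamma$. Thus $\langle\mathbf 1\{d=j\}\rangle\le1/j$ and $\langle q\mathbf 1\{d=j\}\rangle\le\nu\gamma+\nu/j$. Age $k$ in slot $t$ implies age $j$ in slot $t-s$. Since $P_s(q)\le\nu+q(1-\gamma)^s$, the left side of (19) is at most

$$\frac\nu j+\Big(\nu\gamma+\frac\nu j\Big)(1-\gamma)^s\le\frac{2\nu}j+\frac\nu{s+1}\le\frac{6\nu}k.$$

Node $i$ can belong to $\mathcal C_w$ only at age $H-1$, where $H\in\{2,\dots,D\}$ is the least age with $W_i(H,1)>w$. Lemma 1a and $H\le D\le w/2$ imply $w<2p_iH^2$. By (19), its contribution at level $w$ is at most

$$\frac{12\nu_iw}{p_iH}\le12\nu_i\sqrt{2w/p_i}.$$

Only levels with $w\le\min\{\bar w,2p_iD^2\}$ contribute. Their geometric sum is $\lesssim\nu_i\min\{D,\sqrt{\bar w/p_i}\}\lesssim Re_i$ by (6).

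*7) The fourth term of (8).* It contributes at most $M\bar w/R\le2RMw_0$.

Since $\sum_ie_i\le2Mw_0$, these estimates give

$$J_W\lesssim RMw_0=D^{1/3}\Big(\sum_iJ_i+2MD\Big).$$

Taking the infimum over policies feasible for the relaxed problem proves the theorem.
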